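\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diam}{diam}
\newcommand{\kap}[1]{\kappa^{(#1)}}
\newcommand{\ttyp}{\theta_{\mathrm{typ}}}
\newcommand{\tdom}{\theta_{\mathrm{dom}}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\smash{#1}}\par\nopagebreak\noindent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
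\newtheorem*{remark}{Remark}

\begin{document}
\title{On optimal cumulant conditions for the operator norm of a correlated Hermitian random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H=N^{-1/2}W$ be a centered $N\times N$ Hermitian random matrix, where the entries of $W$ have bounded moments and arbitrary correlations. We show that the trace moment of even order $k$ is determined, up to constants depending only on $k$, by $\E H^2$ and one cyclic sum of $k$-cumulants. This gives a necessary and sufficient condition for $\|H\|$ to be stochastically dominated by one. When the even cumulants decay at prescribed polynomial rates, we find the largest possible growth exponent of $\|H\|$, both for its typical size and for stochastic domination, and we construct matching examples. In particular, decay with the power $k/2$ in the smallest distance between the entries, for $k=2$ and infinitely many even $k$, implies domination by one. No power $tk$ with $t<1/2$ does.
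\end{abstract}

\noindent\textbf{AMS Subject Classification (2020):} 60B20, 60E15.

\section{Introduction}
Let $W$ be a centered Hermitian $N\times N$ random matrix whose entries have bounded moments, and set $H=N^{-1/2}W$. Independent entries keep $\|H\|$ of order one (see~\cite{AGZ},~\cite{BY}), while identical entries make it of order $\sqrt N$. Reker~\cite{Reker} gave a condition on the joint cumulants under which $\|H\|\leq N^\epsilon$ with very high probability. It asks that the covariances decay with a power $s>2$ of the distance between the entries, and that every higher cumulant be bounded by a constant times the product of the covariances along a minimal spanning tree. It is also noted in~\cite{Reker} that slower decay should give norm bounds between one and $\sqrt N$.

More precise information is known when more structure is assumed. The spectrum is confined to the support of the self-consistent density under a tree-type mixing condition with $s>12$~\cite{EKS}. The same holds for $s>2$ if, in addition to nondegeneracy conditions, each entry is independent of all but $N^{1/2-\mu}$ others~\cite{EHR}. There are sharp results for Gaussian matrices~(\cite{AC},~\cite{BBvH},~\cite{BMP}), for sums of independent matrices~\cite{BvH}, and for functions of an i.i.d.\ field with exponentially decaying dependence~\cite{BDM}. A transition to unbounded spectrum in a long-range model is studied in~\cite{SM}.

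\medskip
In this paper, we determine how far the cumulant hypothesis of~\cite{Reker} can be weakened. The answer has three parts. First, the $k$th trace moment is comparable to an expression that involves only the cumulants of orders $2$ and $k$. No metric is needed for this, and it leads to a necessary and sufficient condition for the conclusion of~\cite{Reker}. In particular, all odd orders, and all higher even orders outside an arbitrary infinite set, may be left unrestricted. Second, the spanning tree may be replaced by its \emph{shortest} edge, and the total power $s(k-1)$ may be lowered to $k/2$. Third, for arbitrary polynomial rates the resulting growth exponents of $\|H\|$ are optimal, even if all of the decay is placed on the \emph{longest} edge. For the typical size of $\|H\|$, the main example is a matrix that has an eigenvalue of size $N^\theta$, although its cumulants of order less than $1/\theta$ are those of the GOE and its higher cumulants are small.

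We are not aware of an earlier necessary and sufficient condition of this kind, or of earlier optimal exponents for general rates. Our results on $\|H\|$ concern powers of $N$. They do not remove the factor $N^\epsilon$ or locate the spectral edge, as the works above do under their stronger assumptions.

\medskip
Several ideas in the proofs are taken from elsewhere. The reflection of partitions in Section~\ref{sec:crit} is due to Buchholz~\cite{Buchholz} for pairings and to de la Salle~\cite{dlS} for general partitions. A related trace inequality is proved by interpolation in~\cite{BvH}. Lemma~\ref{lem:distinct} is a version for cumulants of Pisier's inequality for $p$-orthogonal sums~\cite{Pisier}. The control of low cumulants by high ones has a scalar precedent in Janson's criterion for normal convergence~\cite{Janson}. The example in Section~\ref{sec:lower} is in the spirit of moment-matching constructions for $k$-wise independent graphs~\cite{AN} and for invariant ensembles~\cite{BHJK}, and orthogonal averages of Hermite polynomials are used systematically in~\cite{KMW}.

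\medskip
The assumptions and results are collected in Sections~\ref{sec:notation} and~\ref{sec:results}. We prove the criterion in Section~\ref{sec:crit}, the upper bounds in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}.

\subsection{Notation and Assumptions}\label{sec:notation}
We write $\|\cdot\|$ for the operator norm and $\tr$ for the unnormalized trace. Constants $C$ and $C_k$ never depend on $N$. We write $\|H\|\prec N^\theta$, and say that $\|H\|$ is stochastically dominated by $N^\theta$, if
\[
\P\big(\|H\|>N^{\theta+\epsilon}\big)\leq C(\epsilon,D)N^{-D}\qquad\text{for all }\epsilon,D>0\text{ and }N\in\N.
\]
The matrix $W$ may be real symmetric or complex Hermitian. The first two assumptions are those of~\cite{Reker}.

\begin{assumption}[A1]
The entries of $W$ have mean zero.
\end{assumption}
\begin{assumption}[A2]
For every $q\in\N$, the moments $\E|W_{ab}|^q$ are bounded uniformly in $a$, $b$ and $N$.
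\end{assumption}

Let $\Pi_k$ be the set of partitions of $\{1,\dots,k\}$, and let $|\pi|$ be the number of blocks of $\pi\in\Pi_k$. The joint cumulant of real or complex random variables is the multilinear expression
\begin{equation}\label{eq:cumulant}
\kap{k}(w_1,\dots,w_k)=\sum_{\pi\in\Pi_k}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\prod_{j\in B}w_j.
\end{equation}
For labels $\alpha_j\in\{1,\dots,N\}^2$, we abbreviate $\kap{k}(\alpha_1,\dots,\alpha_k)=\kap{k}(W_{\alpha_1},\dots,W_{\alpha_k})$. Distances between labels are measured by
\[
d(ab,a'b')=\min\{|a-a'|+|b-b'|,\ |a-b'|+|b-a'|\},
\]
and we set
\[
\sep(\alpha_1,\dots,\alpha_k)=\min_{i\neq j}d(\alpha_i,\alpha_j),\qquad \diam(\alpha_1,\dots,\alpha_k)=\max_{i,j}d(\alpha_i,\alpha_j).
\]

Fix an arbitrary sequence $s_2,s_4,s_6,\dots$ of nonnegative real numbers. The upper bounds use the first of the following two assumptions. The examples satisfy the second, which is stronger.

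\begin{assumption}[Sep]
For every even $k$ and all labels,
\[
|\kap{k}(\alpha_1,\dots,\alpha_k)|\leq C_k\big(1+\sep(\alpha_1,\dots,\alpha_k)\big)^{-s_k}.
\]
\end{assumption}
\begin{assumption}[Diam]
All cumulants of odd order vanish and, for every even $k$ and all labels,
\[
|\kap{k}(\alpha_1,\dots,\alpha_k)|\leq C_k\big(1+\diam(\alpha_1,\dots,\alpha_k)\big)^{-s_k}.
\]
\end{assumption}

Given (A2), Assumption (Sep) imposes nothing at an order with $s_k=0$. It also imposes nothing on a cumulant in which two labels are neighbors, however far away the others are. If $d_1\geq\dots\geq d_{k-1}$ are the edge lengths of a minimal spanning tree on the labels and $\sigma_1,\dots,\sigma_{k-1}\geq0$ sum to $s_k$, then
\begin{equation}\label{eq:sandwich}
(1+\diam)^{-s_k}\leq\prod_{i=1}^{k-1}(1+d_i)^{-\sigma_i}\leq(1+\sep)^{-s_k}.
\end{equation}
Thus every tree condition with total powers $s_k$ at the even orders lies between (Diam) and (Sep). The hypothesis of~\cite{Reker} implies (Sep) with $s_k=s(k-1)$ and $s>2$.

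\subsection{Statement of the Main Results}\label{sec:results}
For a Hermitian random matrix $H$ and even $k\geq4$, define
\[
m_k=\E\tr H^k,\qquad v_k=\tr\big[(\E H^2)^{k/2}\big],\qquad c_k=\sum_{a_1,\dots,a_k}\kap{k}(H_{a_1a_2},H_{a_2a_3},\dots,H_{a_ka_1}).
\]
We write $m_k(X)$, $v_k(X)$, $c_k(X)$ for the same quantities of another matrix $X$. The \emph{cyclic cumulant} $c_k$ is real, because complex conjugation reverses the cycle. It is the term of the one-block partition in the cumulant expansion of $m_k$.

\begin{theorem}\label{thm:crit}
Let $k\geq4$ be even and let $H$ be any Hermitian random matrix with $\E H=0$ and $m_k<\infty$. Then
\begin{equation}\label{eq:crit}
\max\big\{k^{-k}|c_k|,\ v_k\big\}\leq m_k\leq\max\big\{2c_k,\ 2^{k^2/2}v_k\big\}.
\end{equation}
The leading term of the exponent $k^2/2$ is optimal: as $k\to\infty$, the supremum of $m_k/v_k$ over all such $H\neq0$ with $c_k=0$ is $(1+o(1))\,2^{(k-1)(k-2)/2}$.
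\end{theorem}

\begin{corollary}\label{cor:crit}
Assume (A1) and (A2). Then $\|H\|\prec1$ if and only if, for every $\epsilon>0$,
\begin{itemize}
\item[(i)] $\|\E H^2\|\leq C(\epsilon)N^\epsilon$ for all $N$, and
\item[(ii)] there are infinitely many even $k$ such that $c_k\leq C(k,\epsilon)N^{\epsilon k}$ for all $N$.
\end{itemize}
\end{corollary}

\begin{remark}
Under the hypothesis of~\cite{Reker}, the Schur test gives $\|\E H^2\|\leq C$, and summation along the spanning trees gives $|c_k|\leq C_kN^{2-k/2}$. Hence~\eqref{eq:crit} contains the main estimate $m_k\leq C_kN$ of that paper, with no separate treatment of crossing pairings or 3-cumulants.
\end{remark}

We turn to the rates $s_k$. For even $k\geq4$, let
\begin{equation}\label{eq:theta}
\theta_k=\max\Big\{\frac1k,\ \frac{1-s_2}{2},\ \frac12-\frac{s_k}{k}\Big\},\qquad \ttyp=\inf_k\theta_k,\qquad\tdom=\liminf_{k\to\infty}\theta_k.
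\end{equation}
Note that $0\leq\ttyp\leq\tdom\leq1/2$.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Assume (A1), (A2) and (Sep). For every even $k\geq4$ and $\epsilon>0$,
\begin{equation}\label{eq:moment}
\E\tr H^k\leq C(k,\epsilon)N^{k\theta_k+\epsilon},
\end{equation}
and this bound uses (Sep) only at the orders $2$ and $k$. Consequently,
\[
\P\big(\|H\|>N^{\ttyp+\epsilon}\big)\to0\quad\text{for every }\epsilon>0,\qquad\text{and}\qquad\|H\|\prec N^{\tdom}.
\]
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
For every sequence $(s_k)$, both exponents are optimal among real symmetric ensembles that satisfy (A1), (A2) and (Diam).
\begin{itemize}
\item[(a)] For every $\theta<\ttyp$ there is such an ensemble with $\P(\|H\|\geq N^\theta)\to1$. If $s_2\geq1$, it can be chosen orthogonally invariant and with exactly the covariances of the GOE.
\item[(b)] For every $\theta<\tdom$ there are such an ensemble and a number $D$ with $\P(\|H\|\geq N^\theta)\geq N^{-D}$ for all large $N$.
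\end{itemize}
\end{theorem}

By~\eqref{eq:sandwich}, the two theorems cover every way of distributing polynomial decay over the edges of the tree. Together with (A1) and (A2), such a condition implies $\|H\|\prec1$ exactly when
\[
s_2\geq1\qquad\text{and}\qquad\limsup_{k\to\infty,\ k\text{ even}}\frac{s_k}{k}\geq\frac12.
\]
Some special cases are listed below.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Rates & $\ttyp$ & $\tdom$\\\hline
$s_k=s(k-1)$ & $(1-s)_+/2$ & $(1-s)_+/2$\\
$s_2\geq1$, and $s_k\geq k/2$ infinitely often & $0$ & $0$\\
$s_2\geq1$, and $s_k=tk$ for $k\geq4$, where $0\leq t<1/2$ & $1/2-t$ & $1/2-t$\\
$s_k=s$ for all $k$, where $s\geq1$ is an integer & $1/(2s+2)$ & $1/2$
\end{tabular}
\end{center}
The last row shows that no fixed power of the diameter keeps even the typical norm bounded. For real $s\geq1$ in that row, $\ttyp=\min\{1/k,\,1/2-s/(k+2)\}$ with $k=2\lfloor s\rfloor+2$. As a function of $s$, this alternates between constant and linearly decreasing pieces.

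\begin{example}
Let $X$ be a real symmetric centered Gaussian matrix with unit variances and $|\E X_\alpha X_\beta|\leq C(1+d(\alpha,\beta))^{-\gamma}$. Set $W_\alpha=\mathrm{He}_m(X_\alpha)$, where $\mathrm{He}_m$ is the Hermite polynomial of degree $m\geq1$. By Wick's formula, an even $k$-cumulant of $W$ is a sum of a bounded number of products of $mk/2$ covariances between different arguments. Hence (Sep) holds with $s_k=m\gamma k/2$, and $\|H\|\prec1$ whenever $m\gamma\geq1$. The hypothesis of~\cite{Reker} already fails for $m=2$ if the covariances are comparable to $(1+d)^{-\gamma}$. For three labels at mutual distance of order $r$, the 3-cumulant is then of order $r^{-3\gamma}$, while the product along the tree is of order $r^{-4\gamma}$.
\end{example}

\subsection{Setup for the Proofs}\label{sec:setup}
Instead of expanding $m_k$ in cumulants, we expand $c_k$ in moments. For a random matrix $X$, let $\|X\|_k=(\E\tr|X|^k)^{1/k}$. This is a norm, and H\"older's inequality reads $|\E\tr X_1\cdots X_k|\leq\prod_j\|X_j\|_k$. For random matrices $X_1,\dots,X_k$, not necessarily Hermitian, define the multilinear form
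\[
c(X_1,\dots,X_k)=\sum_{a_1,\dots,a_k}\kap{k}\big((X_1)_{a_1a_2},\dots,(X_k)_{a_ka_1}\big).
\]
Given $\pi\in\Pi_k$, take an independent copy $(X_1^B,\dots,X_k^B)$ of the whole tuple for each $B\in\pi$, and let $B(j)$ be the block that contains $j$. Then~\eqref{eq:cumulant} becomes
\begin{equation}\label{eq:copies}
c(X_1,\dots,X_k)=\sum_{\pi\in\Pi_k}(-1)^{|\pi|-1}(|\pi|-1)!\ \E\tr\big[X_1^{B(1)}\cdots X_k^{B(k)}\big].
\end{equation}
A partition with $r$ numbered blocks defines a map from $\{1,\dots,k\}$ to $\{1,\dots,r\}$, so
\begin{equation}\label{eq:count}
\sum_{\pi\in\Pi_k:\,|\pi|=r}(r-1)!\leq r^{k-1}.
\end{equation}
Summing over $r\leq k$ and applying H\"older's inequality yields
\begin{equation}\label{eq:holder}
|c(X_1,\dots,X_k)|\leq k^k\prod_{j=1}^k\|X_j\|_k.
\end{equation}

\section{Proof of the Two-Sided Moment Bound~\eqref{eq:crit}}\label{sec:crit}
Throughout this section, $H$ is centered and not almost surely zero, and $k=2h\geq4$. Then $m_k$ and $v_k$ are positive. In the notation of~\eqref{eq:copies}, set
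\[
m_\pi=\E\tr\big[H^{B(1)}\cdots H^{B(k)}\big].
\]
This vanishes if $\pi$ has a singleton. We denote the set of partitions without singletons by $\Pi_k'$. Since the trace is cyclic, we view the positions as elements of $\Z_k=\Z/k\Z$. The one-block partition gives $m_\pi=m_k$, and each of the two partitions into pairs of neighbors gives $m_\pi=v_k$. The next lemma interpolates between these cases.

\begin{lemma}\label{lem:mixed}
Let $p=(v_k/m_k)^{1/(h-1)}$. Then $|m_\pi|\leq p^{|\pi|-1}m_k$ for every $\pi\in\Pi_k'$.
\end{lemma}

We use the symmetrization of~\cite{Buchholz} and~\cite[Sec.~1.1]{dlS}, and include a full proof.

\begin{definition}
A \emph{half} is a set $A=\{j+1,\dots,j+h\}\subset\Z_k$. Its complement is also a half, and the reflection $\rho(i)=2j+1-i$ exchanges the two. For $\pi\in\Pi_k'$, the partition $\pi^A\in\Pi_k'$ consists of the following blocks. Each $B\in\pi$ with $B\subset A$ contributes the two blocks $B$ and $\rho(B)$. Each $B\in\pi$ that meets both $A$ and $A^c$ contributes the block $(B\cap A)\cup\rho(B\cap A)$.
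\end{definition}

\begin{example}
Let $k=6$, $\pi=\{\{1,2\},\{3,4,5,6\}\}$ and $A=\{1,2,3\}$. Then $\pi^A=\{\{1,2\},\{3,4\},\{5,6\}\}$, while $\pi^{A^c}$ has one block. Inequality~\eqref{eq:reflect} below gives $|m_\pi|^2\leq v_6m_6$, which is Lemma~\ref{lem:mixed} for this partition. In general, several reflections are needed.
\end{example}

\subsection{Proof of Lemma~\ref{lem:mixed}}
\step{Step 1: One reflection}
For every $\pi\in\Pi_k'$ and every half $A$, we claim that
\begin{equation}\label{eq:reflect}
|m_\pi|^2\leq m_{\pi^A}\,m_{\pi^{A^c}},\qquad |\pi^A|+|\pi^{A^c}|=2|\pi|.
\end{equation}
The second relation holds because each block of $\pi$ contributes two blocks in total. For the first, write $m_\pi=\E\tr YZ$, where $Y$ and $Z$ are the ordered products over $A$ and $A^c$. Let $\mathcal F$ be generated by the copies $H^B$ for which $B$ meets both halves. Given $\mathcal F$, the matrices $Y$ and $Z$ are independent. With $\bar Y=\E[Y|\mathcal F]$ and $\bar Z=\E[Z|\mathcal F]$, the Cauchy--Schwarz inequality gives
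\[
|m_\pi|^2=|\E\tr\bar Y\bar Z|^2\leq\E\tr\bar Y\bar Y^*\cdot\E\tr\bar Z\bar Z^*.
\]
Let $Y'$ be obtained from $Y$ by resampling the copies $H^B$ with $B\subset A$. Then $\E\tr\bar Y\bar Y^*=\E\tr Y(Y')^*$. Taking the adjoint reverses the order of the Hermitian factors, so this equals $m_{\pi^A}$. The same argument applies to $Z$, which proves~\eqref{eq:reflect}.

Set $f(\pi)=p^{-|\pi|}|m_\pi|$, and call $\pi$ \emph{extremal} if it maximizes $f$ on $\Pi_k'$. The maximum is positive, and $f(\pi)^2\leq f(\pi^A)f(\pi^{A^c})$ by~\eqref{eq:reflect}. Hence all reflections of an extremal partition are extremal. By the choice of $p$, the one-block partition and the two partitions into pairs of neighbors all have $f=m_k/p$. It remains to show that one of these three is extremal. Let $b\geq2$ be the smallest size of a block in any extremal partition.

\step{Step 2: The case $b=2$}
Let $\{i,i'\}$ be a block of an extremal partition. The two halves that have $i$ as an endpoint meet only in $i$, so one of them misses $i'$. Reflecting this half produces an extremal partition in which a block is a pair of neighbors.

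Now let $n\geq1$ be maximal such that some extremal $\pi$ has $n$ consecutive blocks
\[
\{j+1,j+2\},\ \dots,\ \{j+2n-1,j+2n\},
\]
and take $A=\{j+1,\dots,j+h\}$. If $2n\leq h$, then $\pi^A$ has $2n$ consecutive blocks of this form, contrary to the choice of $n$. So $2n>h$. Then $A$ is a union of pairs of neighbors from $\pi$, together with the first element of one more pair if $h$ is odd. In either case, $\pi^A$ is a partition into pairs of neighbors.

\step{Step 3: The case $b\geq3$}
Let $B$ be any block of size $b$ in any extremal partition $\pi$. If $B$ meets both $A$ and $A^c$, the two reflections have blocks of sizes $2|B\cap A|$ and $2|B\cap A^c|$. The minimality of $b$ therefore forces $|B\cap A|\in\{0,b/2,b\}$ for every half $A$. Rotating $A$ by one position changes $|B\cap A|$ by at most one. Since $b/2>1$, this number is the same for all halves, and so it equals $b/2$. Comparing consecutive halves gives
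\begin{equation}\label{eq:antipodal}
B+h=B.
\end{equation}

Suppose that $B\neq\Z_k$. Choose $j\notin B$ with $j+1\in B$, and let $A=\{j+1,\dots,j+h\}$. The set $B'=(B\cap A)\cup\rho(B\cap A)$ is a block of size $b$ in the extremal partition $\pi^A$, so it also satisfies~\eqref{eq:antipodal}. Since $j=\rho(j+1)\in B'$, we get $j+h\in B'\cap A=B\cap A$. Then $j\in B$ by~\eqref{eq:antipodal}, a contradiction. Hence the one-block partition is extremal.\qed

\subsection{Proof of Theorem~\ref{thm:crit} and Corollary~\ref{cor:crit}}
\begin{proof}[Proof of Theorem~\ref{thm:crit}]
The bound $|c_k|\leq k^km_k$ is a case of~\eqref{eq:holder}. For a deterministic unit vector $\mathbf u$, Jensen's inequality gives $\langle\mathbf u,(\E H^2)\mathbf u\rangle^h\leq\E\langle\mathbf u,H^k\mathbf u\rangle$. Summing over an eigenbasis of $\E H^2$ yields $v_k\leq m_k$.

For the upper bound, set $x=2^{k-1}p$. We separate the one-block partition in~\eqref{eq:copies} and apply Lemma~\ref{lem:mixed} and~\eqref{eq:count} to the other terms. If $x\leq1$, this gives
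\begin{equation}\label{eq:difference}
\frac{|m_k-c_k|}{m_k}\leq\sum_{r\geq2}r^{k-1}p^{r-1}=\sum_{r\geq2}(r2^{1-r})^{k-1}x^{r-1}\leq\big(1+(3/4)^{k-4}\big)x.
\end{equation}
In the last step we used that $r2^{1-r}\leq3/4$ for $r\geq3$ and that $\sum_{r\geq3}r^38^{1-r}<1$. If $x\leq1/4$, then~\eqref{eq:difference} implies $m_k\leq2c_k$. If $x>1/4$, then $p>2^{-(k+1)}$ and
\[
m_k=p^{-(h-1)}v_k\leq2^{(k+1)(k-2)/2}v_k\leq2^{k^2/2}v_k.
\]
This proves~\eqref{eq:crit}.

If $c_k=0$, then~\eqref{eq:difference} forces $x\geq(1+(3/4)^{k-4})^{-1}$. Hence
\[
m_k/v_k=(2^{k-1}/x)^{h-1}\leq(1+o(1))\,2^{(k-1)(k-2)/2}.
\]
To see that this is attained, let $H$ be $\zeta-q$ times the identity, where $\zeta$ is a Bernoulli variable with mean $q=2^{1-k}y$ and $0<y\leq2$. Then $c_k=N\kap{k}(\zeta,\dots,\zeta)$. All positive moments of $\zeta$ equal $q$, and there are $2^{k-1}-1$ partitions with two blocks. So~\eqref{eq:cumulant} and~\eqref{eq:count} give
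\[
\frac{c_k}{Nq}=1-(2^{k-1}-1)q+O\Big(\sum_{r\geq3}(r2^{1-r})^{k-1}2^{r-1}\Big)=1-y+O\big((3/4)^k\big),
\]
uniformly in $y$. For large $k$, the intermediate value theorem gives a zero at some $y=1+O((3/4)^k)$. At this zero,
\[
\frac{m_k}{v_k}=\frac{q(1-q)^k+(1-q)q^k}{(q(1-q))^h}=(1+o(1))\,q^{1-h}=(1+o(1))\,2^{(k-1)(k-2)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
Suppose that $\|H\|\prec1$. By (A2), $\E\|H\|^{2k}\leq\E(\tr H^2)^k\leq C_kN^k$. Splitting at $\|H\|=N^{\epsilon/2}$ and using the Cauchy--Schwarz inequality, we get $\E\|H\|^k\leq CN^{\epsilon k/2}$ for each $k$. The case $k=2$ gives (i). Moreover, $|c_k|\leq k^km_k\leq CN^{1+\epsilon k/2}$, which gives (ii) for all even $k\geq\max\{4,2/\epsilon\}$.

Conversely, apply (i) and (ii) with $\epsilon/2$. By~\eqref{eq:crit}, $m_k\leq CN^{1+\epsilon k/2}$ for infinitely many even $k$. For these $k$, Markov's inequality gives $\P(\|H\|>N^\epsilon)\leq CN^{1-\epsilon k/2}$.
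\end{proof}

\section{Proof of the Upper Bounds}\label{sec:upper}
Assumption (Sep) does not bound $c_k$ well enough term by term, because it gives no decay when two labels are close. We cut the matrix into squares and show that the terms in which a square is repeated can be absorbed, at the price of the same problem on a smaller scale.

\subsection{Removing Repeated Pieces}
We use the noncommutative Khintchine inequality~(\cite{LP},~\cite{Buchholz}): for deterministic Hermitian matrices $A_Q$, independent uniform signs $\epsilon_Q$ and even $k$,
\begin{equation}\label{eq:nck}
\E\tr\Big(\sum_Q\epsilon_QA_Q\Big)^k\leq C_k\tr\Big(\sum_QA_Q^2\Big)^{k/2},
\end{equation}
where $C_k$ depends only on $k$. By symmetrization and the monotonicity of $A\mapsto\tr A^{k/2}$ on positive matrices,~\eqref{eq:nck} remains true, with a larger $C_k$, for independent centered real coefficients that are bounded by $3$.

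\begin{lemma}\label{lem:distinct}
Let $k\geq4$ be even and let $X=\sum_QX_Q$ be a finite sum of centered Hermitian random matrices with $\|X_Q\|_k<\infty$ and arbitrary dependence. Set
\[
c^{\neq}=\sum_{Q_1,\dots,Q_k\ \mathrm{distinct}}c(X_{Q_1},\dots,X_{Q_k}).
\]
Then, with a constant that depends only on $k$,
\[
\|X\|_k^k\leq C_k\Big(|c^{\neq}|+v_k(X)+\E\tr\Big(\sum_QX_Q^2\Big)^{k/2}\Big).
\]
\end{lemma}

\begin{proof}
Let $z_Q=2e^{i\varphi_Q}$, where the $\varphi_Q$ are auxiliary independent angles with density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. We write $\E_z$ for the average over these angles. Cumulants and the norm $\|\cdot\|_k$ are taken with $z$ fixed. We have $\E_zz_Q=1$ and $\E_zz_Q^j=0$ for $j\geq2$. Therefore $\E_z[z_{Q_1}\cdots z_{Q_k}]$ equals one if the $Q_j$ are distinct and zero otherwise. With $Z=\sum_Q(z_Q-1)X_Q$, multilinearity gives
\[
c^{\neq}=\E_z\,c(X+Z,\dots,X+Z).
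\]
Expanding the right-hand side and using~\eqref{eq:holder} and Young's inequality for products, we obtain
\[
|c^{\neq}-c_k(X)|\leq k^k\,\E_z\big[(\|X\|_k+\|Z\|_k)^k-\|X\|_k^k\big]\leq\tfrac14\|X\|_k^k+C_k\E_z\|Z\|_k^k.
\]
The real and imaginary parts of $z_Q-1$ are centered and bounded by $3$. Applying~\eqref{eq:nck} to each part, for fixed values of the $X_Q$, yields
\[
\E_z\|Z\|_k^k\leq C_k\,\E\tr\Big(\sum_QX_Q^2\Big)^{k/2}.
\]
By Theorem~\ref{thm:crit}, $\|X\|_k^k\leq2|c_k(X)|+2^{k^2/2}v_k(X)$. Inserting the last two estimates produces the term $\frac12\|X\|_k^k$ on the right-hand side, which we move to the left.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix $k=2h\geq4$ and an integer $M\geq1$. Let $N\geq2$ and $n=\lceil N^{1/M}\rceil$, so that $N\leq n^M\leq2^MN$.

\step{Step 1: Decomposition into scales}
An \emph{$R$-interval} is a set $\{(x-1)R+1,\dots,xR\}$ with an integer $x\geq1$, and an \emph{$R$-square} is a product of two $R$-intervals. Let $\Delta=\{(a,b):1\leq a\leq b\leq N\}$. For $\Lambda\subset\Delta$, the Hermitian matrix $W_\Lambda$ keeps the entries of $W$ at the labels in $\Lambda$ and at their transposes, and is zero elsewhere. For $0\leq j\leq M$ and $R=n^j$, define
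\[
F_j=R^{-h-1}\max\big\{\|W_\Lambda\|_k^k:\ \Lambda\subset\Delta\text{ is contained in an $R$-square}\big\}.
\]
Then $F_0\leq C$ by (A2), and $\E\tr H^k\leq C(k,M)NF_M$. We will show that, for $j\geq1$,
\begin{equation}\label{eq:recursion}
F_j\leq CF_{j-1}+C\big(n^{s_k}+\log^k(2R)\big)R^{k\theta_k-1}.
\end{equation}

Let $\Lambda$ be contained in the $R$-square $I\times J$, and set $U=I\cup J$ and $r=R/n$. Cut $I\times J$ into $n^2$ $r$-squares, and sort them into four classes according to the parities of their two coordinates $x$. By the triangle inequality, at the cost of a factor $4^k$, we may assume that $\Lambda$ is covered by the squares $Q$ of one class. We apply Lemma~\ref{lem:distinct} with $X=W_\Lambda$ and $X_Q=W_{\Lambda\cap Q}$, and estimate the three terms in turn.

\step{Step 2: Distinct squares}
For $(a,b),(a',b')\in\Delta$, we have $d(ab,a'b')=|a-a'|+|b-b'|$. Moreover, $d$ is unchanged if either label is transposed. Hence entries that belong to different $X_Q$ are at distance larger than $r$. Each tuple $(a_1,\dots,a_k)$ that contributes to $c^{\neq}$ lies in $U^k$ and determines $Q_1,\dots,Q_k$. So (Sep) at order $k$ gives
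\begin{equation}\label{eq:far}
|c^{\neq}|\leq C(2R)^kr^{-s_k}\leq Cn^{s_k}R^{h+k\theta_k},
\end{equation}
where we used $h-s_k\leq k\theta_k$.

\step{Step 3: The variance term}
The matrix $V=\E W_\Lambda^2$ is supported on $U\times U$. Since $d(ab,bc)=|a-c|$, (Sep) at order two gives
\[
|V_{ac}|\leq CR\,g(a-c),\qquad g(x)=(1+|x|)^{-s_2}\,\mathbf 1_{\{x\in U-U\}}.
\]
Let $q=h/(h-1)$. By Young's convolution inequality on $\Z$,
\[
\tr V^h\leq(CR)^h\,|U|\,g^{*h}(0)\leq CR^{h+1}\Big(\sum_xg(x)^q\Big)^{h-1}.
\]
The set $U-U$ has at most $8R$ elements, so
\[
\sum_xg(x)^q\leq2\sum_{x=1}^{8R}x^{-s_2q}\leq C\log(2R)\big(1+R^{1-s_2q}\big).
\]
As $(1-s_2q)(h-1)=h(1-s_2)-1$, it follows that
\begin{equation}\label{eq:variance}
v_k(W_\Lambda)\leq C\log^k(2R)\,R^h\big(R+R^{h(1-s_2)}\big)\leq C\log^k(2R)\,R^{h+k\theta_k}.
\end{equation}

\step{Step 4: Passing to the smaller scale}
For $Q=I'\times J'$, let $P_Q$ be the coordinate projection onto $I'\cup J'$, so that $X_Q=P_QX_QP_Q$. Each coordinate belongs to at most $2n$ of these sets. For a unit vector $\mathbf u$, the sum over $Q$ of the spectral measures of $X_Q$ in the vectors $P_Q\mathbf u$ therefore has total mass at most $2n$. H\"older's inequality for this measure gives
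\[
\Big\langle\mathbf u,\sum_QX_Q^2\,\mathbf u\Big\rangle^h\leq(2n)^{h-1}\sum_Q\langle\mathbf u,X_Q^k\mathbf u\rangle.
\]
We sum over an eigenbasis of $\sum_QX_Q^2$ and then take expectations. Since there are at most $n^2$ squares,
\begin{equation}\label{eq:square}
\E\tr\Big(\sum_QX_Q^2\Big)^h\leq(2n)^{h-1}n^2r^{h+1}F_{j-1}=2^{h-1}R^{h+1}F_{j-1}.
\end{equation}

\step{Step 5: Conclusion}
Lemma~\ref{lem:distinct} and~\eqref{eq:far}--\eqref{eq:square} prove~\eqref{eq:recursion}. We iterate it $M$ times. Since $k\theta_k-1\geq0$, this gives
\[
\E\tr H^k\leq C(k,M)\big(N^{s_k/M}+\log^k(2N)\big)N^{k\theta_k}.
\]
Choosing $M>s_k/\epsilon$ proves~\eqref{eq:moment}.

By Markov's inequality, $\P(\|H\|>N^\theta)\leq CN^{-k(\theta-\theta_k)+\epsilon}$ for every $\epsilon>0$. If $\theta>\ttyp$, then some $k$ has $\theta_k<\theta$, so the probability tends to zero. If $\theta>\tdom$, then infinitely many $k$ have $\theta-\theta_k\geq(\theta-\tdom)/2$, so the probability decays faster than any power of $N$.\qed

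\section{Proof of the Lower Bounds}\label{sec:lower}
Each of the three terms in the definition of $\theta_k$ has to be accounted for. Matrices of rank one suffice for $(1-s_2)/2$ and for stochastic domination. The typical size needs the following construction. We normalize the GOE matrix $G$ by $\E e^{\tr TG}=e^{\tr T^2}$ for real symmetric $T$, so that its off-diagonal entries have variance one.

\begin{lemma}\label{lem:hidden}
Let $0<\theta<1/2$. There is an orthogonally invariant real symmetric ensemble $W$ that satisfies (A1) and (A2) and has the following properties.
\begin{itemize}
\item[(i)] $\P(\|H\|\geq N^\theta)\to1$.
\item[(ii)] The cumulants of odd order vanish, and the cumulants of order less than $1/\theta$ equal those of $G$.
\item[(iii)] For every $j\geq3$ and all labels, $|\kap{j}(\alpha_1,\dots,\alpha_j)|\leq C_jN^{-j(1/2-\theta)}$.
\end{itemize}
\end{lemma}

We use two standard facts about the GOE. First, $\|N^{-1/2}G\|\to2$ in probability, and the moments of the empirical spectral distribution of $N^{-1/2}G$ converge in probability to those of the semicircle law~\cite{AGZ}. Second, define
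\[
t_m(X)=\tr(N^{-1/2}X)^m-\E\tr(N^{-1/2}G)^m.
\]
For fixed $j$, the vector $(t_1(G),\dots,t_j(G))$ converges in law to a Gaussian vector with invertible covariance matrix~\cite{Johansson}. All mixed moments converge as well. Indeed, the Gaussian Poincar\'e inequality bounds the variance of $t_m(G)$ uniformly in $N$, and hypercontractivity then bounds its higher moments.

\subsection{Proof of Lemma~\ref{lem:hidden}}
Set $L=N^\theta$, and let $\ell\geq2$ be the largest integer with $\ell\theta<1$. Then $L^\ell/N\to0$.

\step{Step 1: Moving one eigenvalue}
Let $x_1\geq\dots\geq x_N$ be the eigenvalues of $N^{-1/2}G$. We move $x_1$ to $L$ and adjust the other eigenvalues so that the first $\ell$ power sums stay the same. For $\mathbf u\in\R^\ell$ and $1\leq m\leq\ell$, set
\[
P_{\mathbf u}(x)=\sum_{l=1}^\ell u_lx^{l-1},\qquad
\Phi_m(\mathbf u)=\frac1{mN}\sum_{i=2}^N\Big[\big(x_i+P_{\mathbf u}(x_i)\big)^m-x_i^m\Big],\qquad
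y_m=\frac{x_1^m-L^m}{mN}.
\]
The derivative of $\Phi$ at zero is the matrix $K$ with entries $K_{ml}=N^{-1}\sum_{i\geq2}x_i^{m+l-2}$. It converges in probability to a moment matrix of the semicircle law, which is positive definite. Hence, for some $\delta>0$, the event
\[
\Omega=\Big\{\max_i|x_i|\leq3\ \text{ and }\ K\geq\delta\Big\}
\]
has probability tending to one.

On $\Omega$, the second derivatives of $\Phi$ on the unit ball are bounded by a deterministic constant, and $|\mathbf y|\leq CL^\ell/N$. For $N$ above a deterministic threshold, the map $\mathbf u\mapsto\mathbf u-K^{-1}(\Phi(\mathbf u)-\mathbf y)$ therefore has Lipschitz constant at most $1/2$ on the ball $|\mathbf u|\leq2|\mathbf y|/\delta$, and it maps this ball into itself. Its fixed point is measurable, as a limit of iterates, and solves $\Phi(\mathbf u)=\mathbf y$. In this situation, define
\[
x_1'=L,\qquad x_i'=x_i+P_{\mathbf u}(x_i)\quad(i\geq2).
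\]
Outside $\Omega$, or if $N$ is below the threshold, let $x_i'=x_i$ for all $i$.

Let $O$ be a Haar orthogonal matrix and $\xi$ a uniform sign, independent of each other and of $G$. Set
\[
G'=\sqrt N\,O\,\mathrm{diag}(x_1',\dots,x_N')\,O^{\mathsf T},\qquad W=\xi G'.
\]
Then $W$ is centered and orthogonally invariant, and (i) holds. The equation $\Phi(\mathbf u)=\mathbf y$ and the bound $|x_i'-x_i|\leq CL^\ell/N$ for $i\geq2$ show that, on the whole probability space,
\begin{equation}\label{eq:traces}
t_m(G')=t_m(G)\quad(m\leq\ell),\qquad|t_m(G')-t_m(G)|\leq C_mL^m\quad(m>\ell).
\end{equation}
For each $N$, all moments of $W$ are finite. It is thus enough to prove (iii) for $N$ large in terms of $j$.

\step{Step 2: Invariant polynomials}
Let $f$ be a real polynomial of degree at most $j$ on the symmetric matrices that is invariant under orthogonal conjugation. We claim that
\begin{equation}\label{eq:invariant}
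\E f(G')=\E f(G)\quad\text{if }j\leq\ell,\qquad\quad|\E f(G')|\leq C_jL^j\big(\E f(G)^2\big)^{1/2}\quad\text{if }N\geq N_0(j).
\end{equation}
The function $f$ is a symmetric polynomial of degree at most $j$ in the eigenvalues. Since the power sums generate the symmetric polynomials, we can write
\[
f=\sum_\nu b_\nu\,t_1^{\nu_1}\cdots t_j^{\nu_j},\qquad\nu_1+2\nu_2+\dots+j\nu_j\leq j.
\]
The first claim now follows from~\eqref{eq:traces}. The number of these monomials depends only on $j$. Their Gram matrix under the law of $G$ converges to their Gram matrix under a nondegenerate Gaussian law, which is positive definite. Hence $|b_\nu|\leq C_j(\E f(G)^2)^{1/2}$ for large $N$. By~\eqref{eq:traces}, $\E|t_m(G')|^q\leq C(m,q)L^{mq}$ for all $m$ and $q$. H\"older's inequality then bounds the expectation of each monomial at $G'$ by $C_jL^j$, which proves the second claim.

\step{Step 3: Hermite moments}
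For real symmetric $T$ and $X$, write
\[
e^{\tr TX-\tr T^2}=\sum_{j\geq0}f_{j,T}(X),
\]
where $f_{j,T}(X)$ is homogeneous of degree $j$ in $T$ and has degree at most $j$ in $X$. Comparing coefficients in the Gaussian generating function gives
\begin{equation}\label{eq:hermite}
\E f_{j,T}(G)=0\quad(j\geq1),\qquad\E f_{j,T}(G)f_{j,T'}(G)=\frac{(2\tr TT')^j}{j!}.
\end{equation}
Let $\Psi_j(T)=\E f_{j,T}(W)$, a homogeneous polynomial in the variables $T_{ab}$, $a\leq b$. As $f_{j,T}(-X)=(-1)^jf_{j,T}(X)$, it vanishes for odd $j$. For even $j$, invariance gives
\[
\Psi_j(T)=\E\bar f(G'),\qquad\bar f(X)=\int f_{j,OTO^{\mathsf T}}(X)\,dO,
\]
where $dO$ is the Haar measure. The polynomial $\bar f$ is invariant. So~\eqref{eq:invariant} and~\eqref{eq:hermite} show that $\Psi_j=0$ for $1\leq j\leq\ell$.

For general even $j\geq2$, let $S$ be a set of at most $2j$ indices, and let $T$ be supported on $S\times S$ with $\|T\|\leq1$. Then $|\tr TOTO^{\mathsf T}|\leq\sum_{a,b\in S}O_{ab}^2$. Each $O_{ab}$ is a coordinate of a uniform unit vector, so $\int O_{ab}^{2j}\,dO\leq C_jN^{-j}$. By~\eqref{eq:hermite},
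\[
\E\bar f(G)^2=\frac{2^j}{j!}\int\big(\tr TOTO^{\mathsf T}\big)^j\,dO\leq C_jN^{-j}.
\]
Thus~\eqref{eq:invariant} gives $|\Psi_j(T)|\leq C_j(L/\sqrt N)^j$ for all such $T$. The restriction of $\Psi_j$ to $S\times S$ has degree $j$ and at most $4j^2$ variables. By equivalence of norms in finite dimension, its coefficients obey the same bound with a larger $C_j$. Every monomial of degree $j$ involves at most $2j$ indices. Hence
\begin{equation}\label{eq:coefficients}
\text{all coefficients of }\Psi_j\text{ are bounded by }C_jN^{-j(1/2-\theta)}.
\end{equation}

\step{Step 4: Cumulants}
The cumulants are the coefficients of the logarithm of the moment generating series. As formal power series in $T$,
\[
\sum_{j\geq1}\frac1{j!}\kap{j}(\tr TW,\dots,\tr TW)=\tr T^2+\log\Big(1+\sum_{j>\ell,\ j\text{ even}}\Psi_j(T)\Big).
\]
The coefficient of $T_{\alpha_1}\cdots T_{\alpha_j}$ on the left is $\kap{j}(\alpha_1,\dots,\alpha_j)$ times a combinatorial factor that is at least $1/j!$. On the right, $\tr T^2$ is the cumulant series of $G$, and the logarithm contains only even degrees larger than $\ell$. This proves (ii).

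A coefficient of degree $j$ of the logarithm is a linear combination of products of coefficients of $\Psi_{j_1},\dots,\Psi_{j_r}$ with $j_1+\dots+j_r=j$. The number of terms and their weights are bounded in terms of $j$. So~\eqref{eq:coefficients} implies (iii). Finally, the cumulants of each order are bounded uniformly in $N$, which gives (A2).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $E$ be the $N\times N$ matrix with all entries equal to one, so that $\|E\|=N$. Since $1+\diam\leq2N$, a uniform bound $|\kap{k}|\leq C_kN^{-s_k}$ implies (Diam) at order $k$. All ensembles below have the same law as their negatives, so their odd cumulants vanish.

\step{Part (a)}
If $\theta\leq0$, take $W=G$. If $0<\theta<(1-s_2)/2$, take $W=N^{-s_2/2}gE$ with a standard Gaussian variable $g$. All covariances equal $N^{-s_2}$, the higher cumulants vanish, and $\|H\|=|g|N^{(1-s_2)/2}$ exceeds $N^\theta$ with probability tending to one. This case does not occur if $s_2\geq1$.

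In the remaining case, $0<\theta<\ttyp\leq1/2$ and $\theta\geq(1-s_2)/2$. Take the ensemble of Lemma~\ref{lem:hidden}. Its covariances are those of $G$, so they vanish at positive distance. For even $k\geq4$, the inequality $\theta_k>\theta$ leaves two possibilities. Either $k<1/\theta$, and the $k$-cumulants vanish by (ii), or $s_k<k(1/2-\theta)$, and they are bounded by $C_kN^{-s_k}$ by (iii). Hence (Diam) holds, and (i) gives the claim.

\step{Part (b)}
By part (a), we may assume that $\ttyp\leq\theta<\tdom$. Then $\theta\geq\max\{0,(1-s_2)/2\}$ and $\theta<1/2$. Since $1/k\to0$ and $\liminf\theta_k>\theta$, there is $k_0\geq4$ such that $s_k<k(1/2-\theta)$ for all even $k\geq k_0$. Let $D$ be the maximum of $s_k$ over the even $k<k_0$, and set
\[
W=\eta N^{\theta-1/2}E,\qquad\P(\eta=1)=\P(\eta=-1)=\tfrac12N^{-D},\qquad\P(\eta=0)=1-N^{-D}.
\]
The entries are centered and bounded by one. By~\eqref{eq:cumulant} and~\eqref{eq:count}, for every even $k$,
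\[
|\kap{k}(\alpha_1,\dots,\alpha_k)|\leq k^kN^{-D}N^{-k(1/2-\theta)}\leq k^kN^{-s_k}.
\]
So (Diam) holds, while $\|H\|=N^\theta$ with probability $N^{-D}$.\qed

\end{document}
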